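# Copeland Dueling Bandits with Several Comparisons per User: Regret Lower Bound and Order-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Copeland dueling bandits in which the preference matrix is an average of users' rankings and each user may answer up to $m$ comparisons. Every comparison is charged the usual regret. Suppose that there are $K$ arms, a Copeland winner loses to $L$ of them, and all margins are at least $\Delta$. We prove that the optimal worst-case coefficient of $\log T$ in the regret is

$$\Theta\!\left(\frac{K-1-2L}{\Delta^2}\Big(1+\frac{L^2}{Km}\Big)\right),$$

with universal constants. The coefficient can be quadratic in $K$ when $m=1$. When $m\ge K$ it is at most linear, and it decreases with $L$. The main tool is an unbiased estimator of all pairwise preferences that uses $O(K)$ comparisons per user, too few to sort the arms. It also estimates the entire matrix to accuracy $\epsilon$ with $O((K+K^2/m)\epsilon^{-2}\log(K/\delta))$ comparisons, which is optimal for failure probability $\delta\le 1/K$.

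## 1. Introduction

In a bandit problem, a forecaster learns which arm is best while paying for each use of an inferior one. In the dueling bandit problem (Yue et al., 2012), it draws two arms per round and observes only which is preferred. An arm that beats all the others, a Condorcet winner, need not exist. The Copeland winners, which lose to the fewest arms, always do.

Komiyama, Honda and Nakagawa (2016) showed that the optimal Copeland regret is asymptotically $C^*\log T$, where $C^*$ is the value of a linear program (LP). Certifying a winner with $L$ losses requires evidence that every other arm has at least $L$ losses. For this reason $C^*$ can be quadratic in the number of arms $K$, whereas the Condorcet problem is linear.

A preference matrix often has a source that this model forgets. The Sushi matrix in their experiments, for example, records the fraction of users who prefer one item to another. Each user can be perfectly transitive while the majority is cyclic. The standard model cannot exploit this, because it sends every comparison to a new user. How much of $C^*$ is the price of cyclic preferences, and how much is the price of asking each user only once?

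We answer this question by allowing up to $m$ comparisons per user, with the matrix and the regret unchanged. All of the superlinear cost turns out to come from asking only once.

### 1.1. Related work

Komiyama et al. (2015) obtained the optimal regret under the Condorcet assumption. Bengs et al. (2021) survey the field. Multi-dueling bandits (Brost et al., 2016) give feedback on a set of arms in one round. In our problem a round still yields one bit.

In social choice, Dey and Bhattacharyya (2015) count the complete ballots needed to predict a winner. Halpern et al. (2024) study what can be computed from rankings of small subsets. Ouaguenouni et al. (2026) trade the number of voters against the load on each, and charge $k\log k$ comparisons for a ranking of $k$ items. We show that this logarithm is avoidable for pairwise marginals.

The closest algorithmic result is local sorting. Goddard et al. (1993) orient all $n$ edges of a $K$-vertex graph according to an unknown order with $O(K\log(2+n/K))$ expected comparisons. We borrow their idea of recursing on a random sample of vertices, together with the sampled brackets of Floyd and Rivest (1975). Our task is to orient a constant fraction of an arbitrarily weighted graph. We also need arbitrary vertex costs, in the additive model of Gupta and Kumar (2001), because bad arms are expensive to show.

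**Existing results on the Copeland problem:** Let $C$ be the number of winners and $\Delta$ the smallest margin. CCB (Zoghi et al., 2015) has asymptotic regret $O(K(C+L+1)\Delta^{-2}\log T)$. Wu and Liu (2016) analyze Thompson sampling. The CW-RMED algorithm of Komiyama et al. (2016) attains $C^*$, and their ECW-RMED has the explicit bound $O(K(L+1)\Delta^{-2}\log T)$. All of these results concern $m=1$. Table 1 compares the last bound with ours.

**Table 1.** Order of the worst-case coefficient of $\Delta^{-2}\log T$.

| | $L=0$ | $L=K/4$ | $L=K/2-1$ |
|---|---|---|---|
| Explicit bound of ECW-RMED ($m=1$) | $K$ | $K^2$ | $K^2$ |
| Optimal, $1\le m\le K$ | $K$ | $K^2/m$ | $K/m$ |
| Optimal, $m\ge K$ | $K$ | $K$ | $1$ |

**Contributions:** First, we derive regret lower bounds for adaptive questioning of each user (Section 3). Second, we construct an estimator of all pairwise preferences whose cost is linear in the arms involved (Section 4.1). Third, we give an algorithm that matches the lower bounds up to universal constants (Sections 4.2 and 4.3). The match holds in the worst case for all $K$, $L$ and $m$. It also holds instance by instance on a large class, where the optimal coefficient is $\Theta(K/\Delta^2+C^*/m)$. Finally, we determine the cost of estimating the entire matrix (Section 4.4).

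## 2. Problem Setup

A *population* is a distribution $P$ on strict rankings of $[K]$, where $K\ge2$. Its preference matrix is $\mu_{ij}=P(i\succ j)$. The margin of a pair $e=\{i,j\}$ is $\Delta_e=|\mu_{ij}-1/2|$. The smallest and largest margins are $\Delta_{\min}$ and $\Delta_{\max}$. In all statements on regret we assume $\Delta_{\min}>0$.

Users have independent rankings drawn from $P$. At round $t$, the forecaster either keeps the current user or permanently replaces that user with a new one. It then draws $(i_t,j_t)\in[K]^2$ and observes which arm the user ranks higher. A user can be kept for at most $m$ rounds, which form a *session*. Drawing $(i,i)$ is allowed and reveals nothing.

Let $S_j=\{i:\mu_{ij}>1/2\}$ be the superiors of $j$, and let $I_j=\{i:\mu_{ij}<1/2\}$ be its inferiors. Define

$$L_j=|S_j|,\qquad L=\min_jL_j,\qquad g_j=L_j-L,\qquad \rho_j=\frac{g_j}{2(K-1)}\le\frac12 .$$

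The Copeland winners are the arms with $g_j=0$. The regret is $R(T)=\sum_{t\le T}(\rho_{i_t}+\rho_{j_t})$, as in Komiyama et al. (2016).

Write $\rho(A)=\sum_{i\in A}\rho_i$ and $G=K-1-2L$. Since $\sum_jL_j=\binom K2$,

$$\bar\rho:=\rho([K])=\frac{KG}{4(K-1)}\in\Big[\frac G4,\frac G2\Big].\tag{1}$$

We also use

$$h_j=\frac{\rho(S_j)}{g_j+1},\qquad H=\sum_jh_j .$$

The quantity $h_j$ measures the cost of showing the superiors of $j$ in order to prove that $j$ has at least $L$ losses.

For a winner $i_1$, let $\mathcal B_{i_1}$ consist of the sets of pairs whose reversal makes $i_1$ a non-winner. The constant of Komiyama et al. (2016) can be written as

$$C^*=\min_{i_1}\ \min_{q\ge0}\Big\{\sum_eq_e\,\rho(e):\ \sum_{e\in B}q_e\,d_{\rm KL}(\tfrac12+\Delta_e,\tfrac12)\ge1\ \text{ for all }B\in\mathcal B_{i_1}\Big\},$$

where $d_{\rm KL}$ is the Bernoulli Kullback–Leibler divergence.

The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide universal constants, and $c,c_0,c_1$ are positive universal constants. Remainder terms as $T\to\infty$ may depend on $K$, $m$, $P$ and the algorithm.

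## 3. Regret Lower Bound

An algorithm is *strongly consistent* if $\mathbb E[R(T)]=o(T^a)$ for every $a>0$ and every population. We write $\kappa(P)=\liminf_T\mathbb E[R(T)]/\log T$.

Call $P$ *diffuse* if $P=\frac12U+\frac12Q$, where $U$ is uniform on rankings and $Q$ is arbitrary. This does not restrict who beats whom. The construction of McGarvey (1953), mixed with $U$, realizes every tournament by a diffuse population with equal and arbitrarily small margins.

Let $A_n$ be the set of arms shown to the $n$-th user by round $T$. Then

$$|A_n|\le2m,\qquad R(T)\ge\sum_n\rho(A_n).\tag{2}$$

Let $\pi_j$ be the probability that $(j,j)$ is drawn at most $T/2$ times.

**Lemma 1** (Lower bound on the number of users). *Let $P$ be diffuse with $\theta:=51\Delta_{\max}\le1$. For every strongly consistent algorithm and every arm $j$,*

$$\theta^2\,\mathbb E\sum_n\mathbf 1\{j\in A_n\}\ge(\pi_j-o(1))\log T.\tag{3}$$

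*Moreover, for every $S\subset S_j$ with $g_j+1\le|S|\le\theta^{-2}$,*

$$\theta^2\,\mathbb E\sum_n\mathbf 1\{j\in A_n\}\,|A_n\cap S|^2\ge(\pi_j-o(1))\log T.\tag{4}$$

Inequality (3) excludes the possibility that users like $j$ slightly more than it appears. Inequality (4) excludes a change that reverses only the losses of $j$ to $S$. Counting draws of these pairs would not suffice, since their outcomes can now be inferred by transitivity. We therefore build an alternative population that is invisible in any session that omits $j$ or omits all of $S$.

**Theorem 2.** *Every strongly consistent algorithm satisfies the following.*

*(i) If $P$ is diffuse and $\Delta_{\max}\le1/51$, then $\kappa(P)\gtrsim G/\Delta_{\max}^2$.*

*(ii) If $P$ is diffuse, $\Delta_{\max}\le1/(51\sqrt K)$ and $L\le(K-1)/4$, then $\kappa(P)\gtrsim(K+H/m)/\Delta_{\max}^2$.*

*(iii) Let $0\le L<(K-1)/2$ be an integer and let $0<\Delta\le1/51$. There is a population $P$, depending only on $(K,L,\Delta)$, whose winners have $L$ losses, whose margins all equal $\Delta$, and for which*

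$$\kappa(P)\gtrsim\frac G{\Delta^2}\Big(1+\frac{L^2}{Km}\Big).$$

The proofs of Lemma 1 and Theorem 2 are in Appendix B.

## 4. Algorithms

We first explain how to question users about a given set of arms, and then how to choose the sets.

### 4.1. Estimating all pairs without sorting

In this subsection $A$ is a set of at least two arms and $\rho\ge0$ is an arbitrary cost vector. Comparing $i$ with $j$ costs $\rho_i+\rho_j$. The pairs in $A$ have weights $w_e\ge0$ with total $|w|$. A pair is *settled* if the current user's answers determine its order by transitivity.

**Lemma 3** (Settling at linear cost). *Given $A,\rho,w$, a randomized procedure makes at most $c_0|A|$ comparisons, of total cost at most $c_0\rho(A)$. For every ranking, the expected weight of the pairs it leaves unsettled is at most $|w|/8$.*

The proof is in Appendix C. Discarding the unsettled pairs would bias an estimate, because whether a pair is settled depends on the ranking. Instead we keep a random half of the arms, repeat the procedure, and reweight. This is a form of randomized truncation (Rhee and Glynn, 2015).

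**Lemma 4** (One session). *Given $A,\rho,w$ and a cap $b\ge1$, there is a session with at most $c_1|A|$ comparisons (one if $|A|=2$) and expected cost at most $c_1\rho(A)$. For each $e=\{i,j\}\subset A$ it outputs $Z_e\in[0,b]$, $Y_{ij}$ and $Y_{ji}$. For every ranking,*

$$\mathbb E[Z_e]=1,\qquad \mathbb E\sum_ew_eZ_e^2\le4|w|,$$

$$0\le Y_{ij}\le Z_e\mathbf 1\{i\succ j\},\qquad Z_e-Y_{ij}-Y_{ji}\le6Z_e^2/b .$$

*If $b\ge K^2$, then $Y_{ij}=Z_e\mathbf 1\{i\succ j\}$, so $Y_{ij}$ is unbiased for $\mu_{ij}$.*

Lemma 4 controls the second moment only on a weighted average of pairs. Multiplicative weights (Freund and Schapire, 1997) make the control uniform. A *batch* runs sessions with $n$ new users, and session $\tau$ uses the weights

$$w_{e,\tau}=\prod_{\tau'<\tau}\big(1+Z_{e,\tau'}^2/b^2\big).$$

**Lemma 5** (One batch). *For every $\Lambda>0$, with probability at least $1-K^2e^{-\Lambda}$, every pair $e\subset A$ satisfies $\sum_{\tau\le n}Z_{e,\tau}^2\le8n+2b^2\Lambda$.*

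The proofs of Lemmas 4 and 5 are in Appendix D.

### 4.2. Session-based Copeland Verification

Let $k=\max\{2,\lfloor m/c_1\rfloor\}$, so that a session on at most $k$ arms takes at most $m$ rounds. For a matrix without ties, define

$$\Gamma_k(\mu)=\min_{i_1}\ \min_{y\ge0}\Big\{\sum_Ay_A\,\rho(A):\ \sum_Ay_A\max_{e\in B,\,e\subset A}\Delta_e^2\ge1\ \text{ for all }B\in\mathcal B_{i_1}\Big\}.\tag{5}$$

Here $i_1$ ranges over the winners, $2\le|A|\le k$, and an empty maximum is zero. Answers from one user are dependent, so a session is credited with only one pair of each $B$. It can nevertheless serve many constraints at once. Fact 1 in Appendix A gives $2C^*\le\Gamma_2\le4C^*$, so (5) extends the LP of Komiyama et al. (2016).

Algorithm 1 follows the guess-and-verify scheme of Karnin (2016). It needs only $K$ and $m$.

**Algorithm 1: Session-based Copeland Verification (SCV).** Run epochs $r=1,2,\dots$ of exactly $T_r=2^{2^r}$ rounds. In epoch $r$, set $\beta=2\log T_r$ and repeat the following trial on fresh data until an arm $\hat\imath$ is accepted or the epoch ends. After acceptance, draw $(\hat\imath,\hat\imath)$ for the rest of the epoch.

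1. Show each pair to $2\lceil\sqrt\beta\rceil+1$ new users. Let $\hat\mu$ be the empirical matrix, with margins $\hat\Delta_e$ and costs $\hat\rho$.
2. Take a minimizer $(\hat\imath,y)$ of (5) for $\hat\mu$. Truncate each $y_A$ at $\hat\Delta_{\min}^{-2}$, which preserves feasibility.
3. For each $A$, run a batch of $n_A=\lceil288\,y_A\beta\rceil$ sessions with costs $\hat\rho$ and cap $K^2$.
4. For each $B\in\mathcal B_{\hat\imath}(\hat\mu)$ and each $A$ containing a pair of $B$, select such a pair $e=\{i,j\}$ with largest $\hat\Delta_e$, labeled so that $\hat\mu_{ij}>1/2$. Let
$$M_B=\prod_A\prod_{\tau\le n_A}\Big(1+\frac{\hat\Delta_e}{36}\big(Y^A_{ij,\tau}-\tfrac12\big)\Big).$$
Accept $\hat\imath$ if $M_B\ge e^\beta$ for every $B$.

**Theorem 6.** *For every population, SCV satisfies $\mathbb E[R(T)]\le c\,\Gamma_k(\mu)\log T+o(\log T)$.*

The proof is in Appendix E.

### 4.3. Relation to the lower bound and to CW-RMED

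The next theorem, proved in Appendix F, evaluates the LP.

**Theorem 7.** *For every matrix without ties and every $m\ge1$,*

$$\Gamma_k\lesssim\frac G{\Delta_{\min}^2}\Big(1+\frac{L^2}{Km}\Big),\qquad \Gamma_k\lesssim\frac{K+H/m}{\Delta_{\min}^2},\qquad \Gamma_2\ge\frac{H-3K}{8\Delta_{\max}^2}.$$

We say that the *optimal coefficient is $\Theta(x)$* if SCV has $\limsup_T\mathbb E[R(T)]/\log T\lesssim x$ and every strongly consistent algorithm has $\kappa\gtrsim x$.

**Corollary 8** (Optimality of SCV).

*(a) Fix $K,L,m$ and $\Delta\le1/51$. In the worst case over populations with $\Delta_{\min}\ge\Delta$, the optimal coefficient is*

$$\Theta\!\left(\frac{K-1-2L}{\Delta^2}\Big(1+\frac{L^2}{Km}\Big)\right).$$

*(b) Let $m\ge K$. For every diffuse population with $\Delta_{\max}\le\min\{2\Delta_{\min},1/51\}$, the optimal coefficient is $\Theta((K-1-2L)/\Delta_{\min}^2)$.*

*(c) Let $m\ge1$. For every diffuse population with $L\le(K-1)/4$ and $\Delta_{\max}\le\min\{2\Delta_{\min},1/(51\sqrt K)\}$, the optimal coefficient is*

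$$\Theta\!\left(\frac K{\Delta_{\min}^2}+\frac{C^*}m\right).$$

*Proof.* If $G=0$, the regret is zero. Otherwise (a) and (b) follow from Theorems 2, 6 and 7. In (c), the same theorems give $\Theta((K+H/m)/\Delta_{\min}^2)$. Theorem 7 with $m=1$ gives $\Delta_{\min}^2C^*\lesssim K+H$ and $H\lesssim K+\Delta_{\min}^2C^*$, so the two expressions agree. ∎

By (b), long sessions make the order of the regret depend on the tournament only through $K$ and $L$. Tournaments with a Condorcet winner are then among the hardest. By (c), sessions divide the regret of CW-RMED by order $m$ until it reaches the linear level, and no algorithm gains more.

### 4.4. Estimating the entire matrix

The same estimator gives a non-asymptotic result, in which ties are allowed. The proof is in Appendix G.

**Theorem 9.** *Let $0<\epsilon\le1/101$ and $0<\delta\le1/4$. There is a procedure with at most $m$ comparisons per user, and at most*

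$$c\Big(K+\frac{K^2}m\Big)\frac{\log(K/\delta)}{\epsilon^2}$$

*in total, that for every population estimates all $\mu_{ij}$ within $\epsilon$ with probability at least $1-\delta$. Any procedure with this guarantee needs a budget $\gtrsim(K+K^2/m)\epsilon^{-2}\log(1/\delta)$.*

For a known horizon $T\ge2$, run this procedure with $\delta=T^{-2}$ and halve $\epsilon$ until every estimate is more than $\epsilon$ away from $1/2$. Except with probability $1/T$, it identifies the tournament no later than the first $\epsilon<\Delta_{\min}/2$, unless the horizon ends first. Committing afterwards gives

$$\mathbb E[R(T)]\lesssim(K+K^2/m)\,\Delta_{\min}^{-2}\log(KT),$$

with no additive $K^2$ term. The argument applies to any notion of winner determined by the tournament, provided the regret per round is at most one and vanishes on winners.

## 5. Conclusion

We determined the order of the optimal Copeland regret as a function of the number of comparisons per user. Its superlinear part decays as $1/m$, and sorting each user's preferences is unnecessary.

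The results concern rates. The constant in Lemma 3 is very large, so at practical sizes one would sort within a session and accept a logarithmic factor. SCV as stated also uses an LP of exponential size. Its instance-wise bound is shown to be tight only under the conditions of Corollary 8, and the exact constant for a general population remains open.

## References

- Bengs, V., Busa-Fekete, R., El Mesaoudi-Paul, A., and Hüllermeier, E. Preference-based online learning with dueling bandits: A survey. *JMLR*, 2021.
- Brost, B., Seldin, Y., Cox, I., and Lioma, C. Multi-dueling bandits and their application to online ranker evaluation. *CIKM*, 2016.
- Dey, P. and Bhattacharyya, A. Sample complexity for winner prediction in elections. *AAMAS*, 2015.
- Floyd, R. and Rivest, R. Expected time bounds for selection. *Commun. ACM*, 1975.
- Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
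- Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- Goddard, W., Kenyon, C., King, V., and Schulman, L. Optimal randomized algorithms for local sorting and set-maxima. *SIAM J. Comput.*, 1993.
- Gupta, A. and Kumar, A. Sorting and selection with structured costs. *FOCS*, 2001.
- Halpern, D., Hossain, S., and Tucker-Foltz, J. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.
- Karnin, Z. Verification based solution for structured MAB problems. *NIPS*, 2016.
- Komiyama, J., Honda, J., Kashima, H., and Nakagawa, H. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.
- Komiyama, J., Honda, J., and Nakagawa, H. Copeland dueling bandit problem: Regret lower bound, optimal algorithm, and computationally efficient algorithm. *ICML*, 2016.
- McGarvey, D. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
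- Ouaguenouni, M., Garrido-Lucero, F., Grandi, U., Hidalgo, C., and Tydrichova, M. Efficient elicitation of collective disagreements. arXiv:2605.19521, 2026.
- Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Salem, R. and Zygmund, A. On lacunary trigonometric series. *PNAS*, 1947.
- Wu, H. and Liu, X. Double Thompson sampling for dueling bandits. *NIPS*, 2016.
- Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The $K$-armed dueling bandits problem. *JCSS*, 2012.
- Zoghi, M., Karnin, Z., Whiteson, S., and de Rijke, M. Copeland dueling bandits. *NIPS*, 2015.

## A. Facts

**Fact 1.** For $0\le x\le1/2$, $\ 2x^2\le d_{\rm KL}(1/2+x,1/2)\le4x^2$.

**Fact 2.** $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\log(1+x)\ge x/2$ for $x\in[0,1]$.

**Fact 3** (Data processing; see Garivier et al., 2019). For every event $\mathcal E$,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge d_{\rm KL}(\mathbb P[\mathcal E],\mathbb P'[\mathcal E])\ge\mathbb P[\mathcal E]\log(1/\mathbb P'[\mathcal E])-\log2 .$$

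## B. Proofs on the Regret Lower Bound

### Proof of Lemma 1

A user from a diffuse population is, with probability $1/2$, a *scoring user*, who ranks by decreasing coordinates of a uniform vector $u\in[0,1]^K$. Otherwise the ranking is drawn from $Q$.

Given $F$ with $\int F=0$ and $|F|\le1/2$, define $P'$ by changing the density of $u$ to $1+F$. Let $F_A$ be the integral of $F$ over the coordinates outside $A$.

Enlarge the history as follows. Reveal each user's type on arrival, and reveal the whole ranking if it comes from $Q$. For a scoring user, reveal $u_i$ when $i$ is first shown. The algorithm uses the same decision rules under $P$ and $P'$, and the conditional densities of successive scores telescope. Hence the likelihood ratio of the history is the product of $1+F_{A_n}$ over scoring users. Under $P$, each factor has mean one given the earlier sessions and the user's type. By Fact 2,

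$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\mathbb E\sum_n\|F_{A_n}\|_\infty^2.\tag{6}$$

Suppose that $P'$ has no ties and $j$ is its unique winner. Under $P'$, every draw other than $(j,j)$ costs at least $1/(2K)$. By consistency and Markov's inequality, the event defining $\pi_j$ has $\mathbb P'$-probability at most $T^{-1+o(1)}$. By Fact 3, the right side of (6) is at least $(\pi_j-o(1))\log T$. It remains to choose $F$.

For (3), take $F=13\Delta_{\max}(2u_j-1)$, so that $F_A=F\,\mathbf 1\{j\in A\}$. Each $\mu_{ji}$ increases by

$$\tfrac12\cdot13\Delta_{\max}\int_0^1(2x-1)x\,dx=\tfrac{13}{12}\Delta_{\max},$$

and pairs without $j$ are unchanged. Thus $j$ becomes the Condorcet winner, and (3) follows.

For (4), use a complex Riesz product (Salem and Zygmund, 1947):

$$F(u)=\frac14\operatorname{Im}\prod_{i\in S}\Big(1+\sqrt{-1}\;\theta\sin2\pi(u_j-u_i)\Big).\tag{7}$$

Every subproduct has modulus at most $(1+\theta^2)^{|S|/2}<2$, so $|F|\le1/2$. Integrating over $u_i$ for $i\in S$ deletes the $i$-th factor. Integrating over $u_j$ gives zero, because the shift $u_j\mapsto u_j+1/2 \pmod 1$ conjugates the product. Each factor has argument at most $\theta$ in absolute value. Therefore

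$$\|F_A\|_\infty\le\tfrac\theta2\,|A\cap S|\,\mathbf 1\{j\in A\}.\tag{8}$$

In particular, only the pairs $\{i,j\}$ with $i\in S$ change. For these, $\mu_{ji}$ increases by

$$\frac\theta8\int_0^1(1-x)\sin2\pi x\,dx=\frac\theta{16\pi},\tag{9}$$

which exceeds $\Delta_{\max}$. Arm $j$ now has $L_j-|S|\le L-1$ losses, while every other arm has at least $L$. This proves (4). ∎

### Proof of Theorem 2

At most one pair is drawn more than $T/2$ times, so $\sum_j(1-\pi_j)\le1$. Consistency gives $\pi_j\to1$ for every non-winner $j$.

**(i)** Multiply (3) by $\rho_j$, sum over $j$, and apply (1) and (2).

**(ii)** Fix $j$ with $h_j\ge2m$. Form a random $S\subset S_j$ by including each $i$ independently with probability

$$p_i=4\rho_i/h_j\le1/m.\tag{10}$$

The size of $S$ has mean $4(g_j+1)$ and variance at most its mean. By Chebyshev's inequality, $|S|\ge g_j+1$ with probability at least $1/2$. Also $|S|\le K\le\theta^{-2}$.

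If $|A|\le2m$, then $x:=\sum_{i\in A\cap S_j}p_i\le2$, and so

$$\mathbb E_S|A\cap S|^2\le x+x^2\le12\rho(A)/h_j .$$

Averaging (4) over $S$ gives

$$24\,\theta^2\,\mathbb E\sum_n\mathbf 1\{j\in A_n\}\rho(A_n)\ge h_j(\pi_j-o(1))\log T.$$

Sum over these $j$, using (2) and $h_j\le\bar\rho$. We obtain $48m\theta^2\kappa\ge H-2mK-\bar\rho$, and hence $H/m\lesssim\theta^2\kappa+K$. Since $G\ge K/4$, part (i) gives $K\lesssim\theta^2\kappa$. The claim follows.

**(iii)** On $\{1,\dots,n\}$, consider three rankings:

1. all elements in increasing order;
2. the odd elements in decreasing order, then the even ones in decreasing order;
3. the even elements in decreasing order, then the odd ones in decreasing order.

For $a<b$, element $a$ wins by two votes to one if $b-a$ is odd, and loses by one to two otherwise. The *net score* (wins minus losses) of each element is $0$ for odd $n$ and $\pm1$ for even $n$.

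Let $n_3$ be the integer nearest to $(2L+1)/3$. Put $n_1=2L+1-2n_3$ and $n_2=n_3+G$. Then $n_1+n_2+n_3=K$, the number $n_1$ is odd, $|n_1-n_3|\le1$, and $n_1,n_3\ge L/3$.

Split the arms into blocks $X_1,X_2,X_3$ of these sizes. Three voters order the blocks as $X_1X_2X_3$, $X_2X_3X_1$ and $X_3X_1X_2$, and use the three rankings above inside each block. Let $P_3$ be uniform on these voters, and set $P=(1-6\Delta)U+6\Delta P_3$. This population is diffuse and all its margins equal $\Delta$. Block $X_1$ beats $X_2$, which beats $X_3$, which beats $X_1$.

All net scores have the parity of $G$, and $G\ge1$.

- In $X_1$ they equal $n_2-n_3=G$.
- In $X_2$ they are at most $n_3-n_1+1\le2$, and hence at most $G$ by parity.
- In $X_3$ they are at most $2-G\le G$, and their average is $n_1-n_2\le0$.

So the arms of $X_1$ are winners with $L$ losses. The net score of arm $i$ is $G-2g_i$, which gives $\rho(X_3)\ge n_3G/(4K)$.

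Apply (4) with $j\in X_1$ and $S=\{i\}$, where $i\in X_3$. Multiplying by $\rho_i$ and summing over $i$ and $j$ gives $2m\theta^2\kappa\ge(n_1-1)\rho(X_3)$. Part (i) gives $\theta^2\kappa\gtrsim G\ge\rho(X_3)$. Together,

$$\theta^2\kappa\gtrsim G+\frac{n_1\rho(X_3)}m\gtrsim G+\frac{GL^2}{Km}.\qquad∎$$

## C. Proof of Lemma 3

Fix the ranking. Pairs of the form $(v,v)$ count as settled and are dropped. Weights of repeated pairs are added.

**Step 1: bracketing.** Consider an arm $u$ with *partners* $v$, whose weights $w_v$ have total $W>0$. Each partner is marked independently with probability $\eta$. Let $s\ge1$ and $\xi_v=sw_v/W$. Call $v$ *heavy* if $\xi_v\ge1$, and *light* otherwise.

Select each marked light partner independently with probability $\xi_v$. Compare $u$ with all heavy and all selected partners. By linear scans, find the nearest selected partner on each side of $u$, if there is one. These at most two arms are the *brackets* of $u$, and they are marked. The expected number of comparisons is at most $2s$. All of them involve only $u$ and its partners.

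A light partner $v$ is *lost* if no selected partner lies between $u$ and $v$, with $v$ itself included. If $v$ is not lost and $(v,x)$ is settled for each bracket $x$, then $(u,v)$ is settled.

List the light partners on one side of $u$ as $v_1,v_2,\dots$, nearest first. Their expected lost weight is

$$\sum_lw_{v_l}\prod_{l'\le l}(1-\eta\xi_{v_{l'}})\le\frac W{\eta s}\sum_l\eta\xi_{v_l}\prod_{l'<l}(1-\eta\xi_{v_{l'}})\le\frac W{\eta s}.$$

The total expected lost weight is therefore at most $2W/(\eta s)$.

**Step 2: equal costs.** *For weighted pairs in a set $V$, a procedure with at most $8s|V|$ expected comparisons leaves expected unsettled weight at most $72|w|/s$.*

Write each pair as $(u,v)$, with $v$ a partner of $u$. Stop if there are no pairs. Otherwise mark each arm of $V$ independently with probability $1/16$ and proceed as follows.

1. Bracket every $u$, with $\eta=1/16$. Replace each $(u,v)$ by the pairs $(v,x)$, where $x$ is a bracket of $u$. Each new pair inherits the full weight.
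2. All partners are now marked. Bracket every $v$, with $\eta=1$. Replace each $(v,x)$ in the same way by the pairs $(x,x')$, where $x'$ is a bracket of $v$.
3. All pairs now join marked arms. Recurse on the marked arms, with fresh marks and parameter $8s$.

The recursion ends almost surely. An original pair is unsettled only if it or one of its descendants is lost.

At depth $d$, the parameter is $8^ds$, the total weight is at most $4^d|w|$, and the expected number of arms is at most $16^{-d}|V|$. The expected number of comparisons is thus at most

$$\sum_d4\cdot8^ds\cdot16^{-d}|V|=8s|V|.$$

The expected lost weight is at most

$$\sum_d(32+4)\frac{4^d|w|}{8^ds}=\frac{72|w|}s .$$

**Step 3: a star with geometric costs.** *Suppose that $u$ and its partners have costs $\gamma$ that are distinct powers of $16$, with $\gamma_u$ the largest. Then a procedure of expected cost at most $10s\gamma_u$ leaves expected unsettled weight at most $4W/s$.*

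Bracket $u$ with $\eta=1$. Compare each bracket $x$ with all partners more expensive than $x$. Then recurse with center $x$, the partners cheaper than $x$, and parameter $4s$. A pair $(u,v)$ is unsettled only if $v$ is lost in some call.

The partners' costs sum to at most $\gamma_u/15$. Excluding the recursion, the first call therefore has expected cost at most $4s\gamma_u+4\gamma_u/15\le5s\gamma_u$.

At depth $d$ there are at most $2^d$ calls. Each has parameter $4^ds$, weight at most $W$, and a center of cost at most $16^{-d}\gamma_u$. The expected cost is at most $5s\gamma_u\sum_d2^{-d}=10s\gamma_u$. The expected lost weight is at most $\sum_d2^d\cdot2W/(4^ds)=4W/s$.

**Step 4: arbitrary costs.** Obtain $\gamma_i$ by rounding $\rho_i/\rho(A)+1/|A|$ up to an integer power of $16$. The first term is omitted if $\rho(A)=0$. Then $\gamma(A)\le32$. Arms with equal $\gamma$ form a *class*.

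For each arm $u$ and each cheaper class with which it has positive weight, draw a pivot $z$ from that class with probability proportional to $w_{\{u,z\}}$. For each $v$ in that class, replace $\{u,v\}$ by $(u,z)$ and $(z,v)$, both with its full weight. Pairs inside a class are kept. Apply Step 2 inside each class, and apply Step 3 to each $u$ and its pivots.

Two independent draws $z,v$ from one distribution lie on the same side of $u$ with probability at least $1/2$. By symmetry, $z$ equals $v$ or lies between $u$ and $v$ with probability at least $1/4$. In that case, settling both replacements settles $\{u,v\}$. Hence the expected settled weight is at least

$$\Big(\frac14-\frac{72}s-\frac4s\Big)|w|=\frac{|w|}8\qquad\text{for }s=608 .$$

The expected $\gamma$-cost is at most $(16s+10s)\gamma(A)$.

Run this procedure $21$ times, each time on the original pairs that remain unsettled. The expected unsettled weight falls to at most $(7/8)^{21}|w|\le|w|/16$. The expected $\gamma$-cost is at most a universal constant $c'$.

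Abort before the $\gamma$-cost would exceed $c_0=16c'$. By Markov's inequality, this adds at most $|w|/16$ to the expected unsettled weight. The two budget bounds follow from $\gamma_i\ge1/|A|$ and $\rho_i\le\gamma_i\rho(A)$. ∎

## D. Proofs of Lemmas 4 and 5

### Proof of Lemma 4

Let $D_0=A$ and $k_\ell=|D_\ell|$. While $k_\ell>2$, let $D_{\ell+1}$ be a uniformly random subset of $D_\ell$ of size $\lceil k_\ell/2\rceil$. A fixed pair lies in $D_\ell$ with probability $p_\ell=\binom{k_\ell}2/\binom{k_0}2$. We have $k_{\ell+1}\le\frac23k_\ell$ and $p_\ell\le6p_{\ell+1}$.

Initially all pairs are *live*. At level $\ell=0,1,\dots$, do the following.

1. Apply Lemma 3 on $D_\ell$, with $w$ restricted to the live pairs. If $k_\ell=2$, compare the two arms directly instead.
2. Give each live pair that is now settled the values $Z_e=1/p_\ell$ and $Y_{ij}=Z_e\mathbf 1\{i\succ j\}$. It is no longer live. Stop if no live pair remains.
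3. If $1/p_{\ell+1}>b$, give all live pairs $Z_e=1/p_\ell$ and $Y_{ij}=Y_{ji}=0$, and stop.
4. Otherwise draw $D_{\ell+1}$. Live pairs not contained in it receive $Z_e=Y_{ij}=Y_{ji}=0$ and are no longer live.

There are at most $c_0\sum_\ell k_\ell\le3c_0|A|$ comparisons. Their expected cost is at most $c_0\sum_\ell(k_\ell/k_0)\rho(A)\le3c_0\rho(A)$. We take $c_1=3c_0$.

Assign a pair the value $1/p_\ell$ while it is live at level $\ell$, and its output $Z_e$ afterwards. This value changes only in step 4, where a live pair survives with probability $p_{\ell+1}/p_\ell$. It is therefore a martingale, and $\mathbb E[Z_e]=1$.

Let $W_\ell$ be the live weight at the start of level $\ell$. By Lemma 3 and induction, $\mathbb E[W_\ell]\le8^{-\ell}p_\ell|w|$. Consequently,

$$\mathbb E\sum_ew_eZ_e^2\le\sum_\ell\frac{\mathbb E[W_\ell]}{p_\ell^2}\le|w|\sum_\ell(6/8)^\ell=4|w| .$$

Finally, $Z_e\ne Y_{ij}+Y_{ji}$ only for pairs handled in step 3, and these have $Z_e>b/6$. That step is never triggered if $b\ge K^2$. ∎

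### Proof of Lemma 5

By Lemma 4, each session multiplies the total weight by at most $1+4/b^2$ in conditional expectation. By Markov's inequality, the final total weight is at most $\exp(4n/b^2+\Lambda)$ with probability at least $1-K^2e^{-\Lambda}$. On this event, Fact 2 gives, for every $e$,

$$\sum_\tau\frac{Z_{e,\tau}^2}{2b^2}\le\log w_{e,n+1}\le\frac{4n}{b^2}+\Lambda.\qquad∎$$

## E. Proof of Theorem 6

We first analyze one uninterrupted trial as $\beta\to\infty$.

**Wrong acceptance.** Condition on $\hat\mu$, and suppose that $\hat\imath$ is not a true winner. The set $B$ of pairs wrongly oriented by $\hat\mu$ then belongs to $\mathcal B_{\hat\imath}(\hat\mu)$. Every factor of $M_B$ is nonnegative, and has conditional mean at most one because its pair satisfies $\mu_{ij}<1/2$. So the trial accepts a non-winner with probability at most $e^{-\beta}$.

**Correct acceptance.** Call $\hat\mu$ *good* if it orients all pairs correctly and $\Delta_e/2\le\hat\Delta_e\le2\Delta_e$ for all $e$. By Hoeffding's inequality, this fails with probability $e^{-\Omega(\sqrt\beta)}$.

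Condition on a good $\hat\mu$. Then $y_A\le4/\Delta_{\min}^2$, so $n_A=O(\beta)$. Apply Chebyshev's inequality to the bounded martingale differences $Y_{ij,\tau}^A-\mu_{ij}$, and apply Lemma 5 with $\Lambda=\log\beta$. With probability $1-o(1)$, every $A$ and every $e=\{i,j\}\subset A$ with $\mu_{ij}>1/2$ satisfy

$$\sum_\tau\big(Y^A_{ij,\tau}-\tfrac12\big)\ge n_A\Delta_e-\beta^{2/3},\qquad \sum_\tau\big(Y^A_{ij,\tau}-\tfrac12\big)^2\le9n_A+O(\log\beta).$$

By Fact 2, the contribution of $A$ to $\log M_B$ is at least

$$n_A\hat\Delta_e^2\Big(\frac1{72}-\frac9{36^2}\Big)-o(\beta)=\frac{n_A\hat\Delta_e^2}{144}-o(\beta).$$

Feasibility of $y$ gives $\log M_B\ge2\beta-o(\beta)$ for all $B$. Hence the trial accepts with probability $1-o(1)$.

**Cost of a trial.** Step 1 costs $O(\sqrt\beta)$. For good $\hat\mu$, we have $\hat\rho=\rho$ and $\Gamma_k(\hat\mu)\le4\Gamma_k(\mu)$. Step 3 then has expected regret at most $1152c_1\Gamma_k(\mu)\beta+O(1)$.

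The sample size in step 1 is odd, so always $\hat\Delta_{\min}^{-2}=O(\beta)$ and the trial lasts $O(\beta^2)$ rounds. Estimates that are not good therefore contribute $o(1)$ to the expected regret.

**Summation.** An epoch uses a prefix of an i.i.d. sequence of trials. By Wald's identity, the expected regret up to the first acceptance is at most $1152c_1\Gamma_k\beta+o(\beta)$. At most $T_r$ trials occur in epoch $r$, so wrong acceptances contribute at most $T_r^2e^{-\beta}=1$.

The finitely many epochs in which $\beta$ is too small for these estimates contribute $O(1)$. For $T\ge2$, an epoch begun by round $T$ has $T_r\le T^2$. The values of $\beta$ double from one epoch to the next, so they sum to at most $8\log T$. The theorem follows. ∎

## F. Proof of Theorem 7

**Reductions.** It suffices to prove the upper bounds for $\Gamma_{2m}$. Indeed, $k\ge m/(2c_1)$. Replacing a set of size between $k$ and $2m$ by a random $k$-subset retains a given pair with probability at least $k(k-1)/(4m^2)\gtrsim1$, and does not increase its cost. Hence $\Gamma_k\lesssim\Gamma_{2m}$.

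We construct feasible solutions in units of $\Delta_{\min}^{-2}$. Weights assigned to the same set are added, and singletons are discarded.

Fix a winner $i_1$ and give weight one to every pair containing it. This costs $\bar\rho$ and satisfies every constraint $B$ that contains a win of $i_1$.

For any other $B\in\mathcal B_{i_1}$, arm $i_1$ has at most $L$ losses after the reversal. Some $j$ must then have at most $L-1$. Thus $B$ contains all pairs $\{i,j\}$, $i\in S$, for some $S\subset S_j$ with $|S|=g_j+1$. It remains to ensure the following condition.

> $(\star)$ For every $j$ and every such $S$, the sets that contain $j$ and meet $S$ have total weight at least one.

For $a\ge0$, let $V_a=\{j:2^a\le g_j+1<2^{a+1}\}$.

**First solution.** For each $i$ and $a$, split $I_i\cap V_a$ into $\lceil|I_i\cap V_a|/m\rceil$ groups $J$ of size at most $m$. Give each set $\{i\}\cup J$ weight $2^{-a}$. For $j\in V_a$, every $i\in S$ contributes $2^{-a}$ in $(\star)$, so the condition holds.

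The centers $i$ cost at most

$$\sum_i\rho_i\sum_a2^{-a}\Big(1+\frac{|I_i\cap V_a|}m\Big)\le2\bar\rho+\frac{2H}m .$$

The groups cost at most $\sum_j2\rho_jL_j/(g_j+1)\le\sum_jL_j/(K-1)=K/2$. This proves the second inequality of the theorem.

**The case $L\le(K-1)/4$.** We have $h_j\le\frac12\big(1+L/(g_j+1)\big)$. Sort the arms by increasing $L_j$. Among the first $r$ arms, some arm loses to at least $(r-1)/2$ of the others. So the $r$-th arm has $g_j+1\ge r/4$ whenever $r>4L$. For $L\ge1$ this gives

$$L\sum_j\frac1{g_j+1}\le4L^2+4L\log\frac K{4L}\le4L^2+K .$$

Hence $H\le K+2L^2$, which also holds for $L=0$. Since $G\ge K/4$, the first inequality of the theorem follows from the second.

**The case $L>(K-1)/4$.** If $G=0$, all costs vanish, so assume $G\ge1$. We use a second solution.

Split each nonempty $V_a$ into $\lceil|V_a|/m\rceil$ groups $J$ of size at most $m$. Let $s_a=\min\{m,\lceil K/2^a\rceil\}$, and let $D$ consist of $s_a$ independent uniform draws from $[K]$. For each $J$, spread total weight $3K/(2^as_a)$ according to the law of $J\cup D$.

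Put $x=2^as_a/K\le2$. If $|S|\ge2^a$, then $D$ meets $S$ with probability at least $1-e^{-x}\ge x/3$. Thus $(\star)$ holds.

We have $\mathbb E[\rho(D)]\le s_a\bar\rho/K$ and $\rho(V_a)\le2^a|V_a|/(K-1)$. One third of the cost is therefore at most

$$\sum_a\Big(1+\frac K{2^am}\Big)\rho(V_a)+\bar\rho\sum_a2^{-a}\Big(1+\frac{|V_a|}m\Big)\le3\bar\rho+\frac{(\bar\rho+2)K}m\lesssim G\Big(1+\frac Km\Big).$$

In this case $K\le64L^2/K$, which proves the first inequality.

**Lower bound on $\Gamma_2$.** Let $y$ be feasible for $i_1$, and take $j\ne i_1$ with $h_j\ge2$. Draw $S$ as in (10) with $m=1$. With probability at least $1/2$, the pairs $\{i,j\}$, $i\in S$, form a member of $\mathcal B_{i_1}$. Averaging these constraints gives

$$\sum_{i\in S_j}\rho_i\,y_{\{i,j\}}\ge\frac{h_j}{8\Delta_{\max}^2}.$$

Each pair has only one loser, so the left sides sum to at most the cost of $y$. The omitted arms contribute at most $2K+\bar\rho\le3K$ to $H$. ∎

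## G. Proof of Theorem 9

**Upper bound.** If $K\le k$, use the single set $A=[K]$. Otherwise split the arms into as few groups of size at most $\lfloor k/2\rfloor$ as possible, and use all unions of two groups. These sets cover every pair, there are at most $K^2$ of them, and their sizes sum to $\lesssim K+K^2/m$.

On each set, run a batch with unit costs and

$$b=76/\epsilon,\qquad\Lambda=\log(3K^4/\delta),\qquad n=\lceil b^2\Lambda\rceil .$$

This respects the stated budget. By Lemma 5, except with probability $K^2e^{-\Lambda}$, all pairs of a batch satisfy $\sum_\tau Z_{e,\tau}^2\le10n$.

Let $X_\tau$ be $Y_{ij,\tau}$ or $Z_{e,\tau}$, and let $x_\tau$ be its mean given the earlier sessions. In the first case $x_\tau\le\mu_{ij}$, and in the second $x_\tau=1$. For either sign, $\prod_\tau\big(1\pm(X_\tau-x_\tau)/(2b)\big)$ is positive and has mean one. By Markov's inequality and Fact 2, except with probability $e^{-\Lambda}$,

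$$\pm\sum_\tau(X_\tau-x_\tau)\le\frac1{2b}\sum_\tau(Z_{e,\tau}^2+1)+2b\Lambda .$$

On the event from Lemma 5, the right side is at most $8n/b$.

Write bars for batch averages. By a union bound and Lemma 4, with probability at least $1-\delta$ all batches and pairs satisfy

$$\bar Y_{ij}\le\mu_{ij}+\frac8b,\qquad\bar Z_e\ge1-\frac8b,\qquad\bar Z_e-\bar Y_{ij}-\bar Y_{ji}\le\frac{60}b .$$

It follows that $\bar Y_{ij}\ge\mu_{ij}-76/b$, and so $|\bar Y_{ij}-\mu_{ij}|\le\epsilon$.

**Lower bound.** Take $P=U$. For a pair $\{i,j\}$, define $P'$ by (7) with $S=\{i\}$ and $\theta=101\epsilon$. By (9), the two values of $\mu_{ji}$ differ by more than $2\epsilon$. The procedure thus distinguishes $P$ from $P'$ with both error probabilities at most $\delta$. Fact 3, (6) and (8) give

$$\mathbb E\sum_n\mathbf 1\{i,j\in A_n\}\gtrsim\epsilon^{-2}\log(1/\delta).$$

The number of comparisons is at least

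$$\sum_n\frac{|A_n|}2\ \ge\ \frac1{\min\{2m,K\}}\sum_n\binom{|A_n|}2 .$$

Taking expectations and summing the preceding bound over all pairs completes the proof. ∎
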